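# How Far Beyond the Back-door? A Depth Law for Probabilities of Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plečko, Bradač, Bucić and Bareinboim (2025) compared identification strategies by how often they succeed in a random causal diagram. In their simulations, the back-door criterion recovered most identifiable effects, and the joint criterion of Tian and Pearl recovered nearly all of them. We ask which property of the directed structure is responsible. We let the directed graph be arbitrary and sample the bidirected edges independently, with any probability $q$. If every cause of the outcome reaches it in at most $h$ steps, then complete identification is at most $(e+o(1))\,h\log h$ times as likely to succeed as back-door adjustment, whatever the size of the graph. The constant $e$ is best possible. The joint criterion, which includes the front-door setting, never gains more than an absolute constant factor. An unbounded gain requires long chains of variables that affect the outcome only through the treatment. Such chains arise in Erdős–Rényi diagrams. When all covariates precede the treatment, we show that the worst-case share of nontrivially identifiable effects recovered by either criterion is $(\log n)^{-1/2+o(1)}$.

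## 1. Introduction

A causal effect can be identifiable from observational data even though no set of covariates satisfies the back-door criterion (Pearl, 1995). The front-door and napkin diagrams are the standard examples, and a complete graphical criterion describes all the others (Tian and Pearl, 2002; Shpitser and Pearl, 2006). How often this generality is needed has long been disputed.

Plečko et al. (2025) made the dispute quantitative by sampling the causal diagram at random. They studied the probabilities $P(\text{BD ID})\le P(\text{Joint ID})\le P(\text{ID})$ that an effect is identified by the back-door criterion, by the joint criterion, and by a complete algorithm. For Erdős–Rényi diagrams they computed the first two exactly and bounded the third. In their simulations, the back-door criterion covered more than 70% of identifiable cases, and the joint criterion more than 99%.

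These figures are averages over three families of directed graphs. An analyst usually has one directed graph in mind, and is uncertain mainly about the confounding. This suggests a different question: *for which directed structures is complete identification much more likely to succeed than adjustment, and by how much?* Our contributions are the following:

(i) We show that the largest value of $P(\text{ID})/P(\text{BD ID})$ over directed graphs of depth at most $h$ is $(e+o(1))\,h\log h$ (Thm. 1). Over all directed graphs on $n$ nodes it is $(1+o(1))\,n$ (Cor. 6).

(ii) We locate the source of this gain (Thm. 7):

  (a) $P(\text{Joint ID})/P(\text{BD ID})$ is bounded by an absolute constant,

  (b) up to a constant factor, the depth bound in (i) needs only the depth of the variables whose effect on the outcome passes entirely through the treatment.

(iii) For Erdős–Rényi diagrams in which all covariates precede the treatment, we show that the worst-case zero-adjusted coverage of both criteria is $(\log n)^{-1/2+o(1)}$ (Thm. 8).

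Besides Plečko et al. (2025), the closest work is van der Zander et al. (2019), who compare adjustment with do-calculus by simulation. Akbari et al. (2023) assign probabilities to edges and search for the most probable identifiable subgraph. We know of no earlier bound on the ratios above for arbitrary directed graphs.

Our proofs use three existing ideas. The first is the hedge hull of Akbari et al. (2022). The second comes from cascades in interdependent networks (Buldyrev et al., 2010), where failures in one network look uniformly random from the other. That analysis tracks limiting fractions of nodes, whereas a ratio of small probabilities calls for a bound at finite size. The third is the random cutting of trees (Meir and Moon, 1970).

We consider a single treatment, a single outcome and observational data. Confounding generated by projecting out variables is not covered.

### 1.1 Organization of the Manuscript

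Sec. 2 recalls the identification criteria. Sec. 3 proves the results for arbitrary directed graphs, and Sec. 4 applies them to the Erdős–Rényi model. Sec. 5 interprets the findings.

## 2. Prior Art

Let $\mathcal D$ be a directed acyclic graph (DAG) with a treatment $X$ and an outcome $Y\ne X$. We count $Y$ among its ancestors $\mathrm{an}(Y)$ and put $N=|\mathrm{an}(Y)|$. We assume $X\in\mathrm{an}(Y)$, since otherwise there is no effect to identify.

Let $A$ be the set of nodes with a directed path to $Y$ that avoids $X$, including $Y$ itself, and let
$$R=\mathrm{an}(Y)\setminus(A\cup\{X\}).$$
Nodes of $R$ have no children in $A$. Every directed path from $R$ to $Y$ therefore stays in $R$ until it meets $X$.

**Definition 1 (Random Confounding (Plečko et al., 2025))** *For $q\in(0,1)$, join each pair of nodes by a bidirected edge independently with probability $q$. Call the resulting graph $B$, and let $\mathcal G=(\mathcal D,B)$ be the causal diagram. The probability of identification of a strategy is the probability that it identifies $P(Y\mid do(X=x))$ in $\mathcal G$.* □

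We write $u=1-q=e^{-t}$, so that $q\le t$. The words *neighbor*, *isolated*, *component* and *connected* always refer to bidirected edges.

**Proposition 1 (Hierarchy of Strategies (Pearl, 1995; Tian and Pearl, 2002; Plečko et al., 2025))** *Each of the following statements implies the next:*

*(i) $X$ has no neighbor in $\mathrm{an}(Y)$;*

*(ii) some set satisfies the back-door criterion for $(X,Y)$ (BD ID);*

*(iii) no path of $B[\mathrm{an}(Y)]$ joins $X$ to a child of $X$ (Joint ID);*

*(iv) the effect is identifiable (ID).* □

Under (i), the parents of $X$ form a back-door set. The proposition gives
$$u^{N-1}\le P(\text{BD ID})\le P(\text{Joint ID})\le P(\text{ID}).\tag{1}$$

**Proposition 2 (Hedge Criterion (Shpitser and Pearl, 2006; Akbari et al., 2022))** *The effect is not identifiable if and only if there are node sets $\emptyset\ne S\subseteq A$ and $F\supseteq S\cup\{X\}$ such that $B[S]$ and $B[F]$ are connected, and every node of $F$ has a directed path to $S$ inside $F$.* □

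We call such a pair $(S,F)$ a hedge. The next notion is a variant of the hedge hull of Akbari et al. (2022), in which the root set need not be connected.

**Definition 2 (Hull)** *Let $O$ and $W$ be disjoint node sets, such that every node of $W$ has a directed path to $O$ inside $W\cup O$. The hull of $O$ in $W$ is the largest set $H\subseteq W$ in which every node has both a directed and a bidirected path to $O$ inside $H\cup O$.* □

The largest set exists because the property is preserved under unions.

**Example 1 (Napkin)** *Take $Z_1\to Z_2\to X\to Y$ with bidirected edges $Z_1\leftrightarrow X$ and $Z_1\leftrightarrow Y$. Let $O=\{X,Y\}$ and $W=\{Z_1,Z_2\}$. The isolated node $Z_2$ is outside the hull. Without it, $Z_1$ has no directed path to $O$, so the hull is empty. The joint criterion fails here, but there is no hedge.* □

In the example, one isolated node removes another node from the hull. In a deep graph it can remove many. Their removal isolates further nodes, and a cascade may follow.

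## 3. The Gain from Complete Identification

**Definition 3 (Depth and Gain)** *The depth of $\mathcal D$ is the largest directed distance from an ancestor of $Y$ to $Y$. Let*
$$\Gamma_{\rm J}(h)=\sup\frac{P(\text{ID})}{P(\text{Joint ID})},\qquad \Gamma_{\rm BD}(h)=\sup\frac{P(\text{ID})}{P(\text{BD ID})},\qquad \Gamma_0(h)=\sup\frac{P(\text{ID})}{u^{N-1}},$$
*where the suprema run over all $(\mathcal D,X,Y)$ of depth at most $h$, of any size, and all $q\in(0,1)$.* □

**Theorem 1 (Depth Law)** *The three gains are finite for every $h$. As $h\to\infty$, each of them equals*
$$(e+o(1))\,h\log h.$$ □

By Eq. 1, $\Gamma_{\rm J}\le\Gamma_{\rm BD}\le\Gamma_0$. It therefore suffices to bound $\Gamma_0$ from above (Cor. 3) and $\Gamma_{\rm J}$ from below (Cor. 5).

The following heuristic explains the constant and plays no part in the proof. Let $c$ be the mean bidirected degree, so that $u^{N-1}\approx e^{-c}$. After a fraction $s/c$ of the nodes is removed, a fraction of about $e^{s-c}$ is isolated. An isolated node removes at most $h$ nodes on average. In the worst case, the cascade stops at a solution of $s=hc\,e^{s-c}$. There is no solution when $e^c<e\,hc$, and the boundary is $e^c\approx e\,h\log h$.

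### 3.1 The Pruning Process

**Lemma 1 (Hulls and Identification)**

*(a) If $X$ lies in the hull of $\{Y\}$ in $\mathrm{an}(Y)\setminus\{Y\}$, the effect is not identifiable.*

*(b) Let $H$ be the hull of $A\cup\{X\}$ in $R$. If $X$ has no neighbor in $A\cup H$, the effect is identifiable.* □

**Proof** For (a), take $S=\{Y\}$ and let $F$ be the hull together with $Y$.

For (b), suppose that $(S,F)$ is a hedge. Then $F\subseteq\mathrm{an}(Y)$. Inside $F$, each node of $F\cap R$ has a directed path to $S$ and a bidirected path to $X$. Stopping these paths when they leave $R$ shows that $F\cap R\subseteq H$. Since $B[F]$ is connected, $X$ has a neighbor in $F\setminus\{X\}\subseteq A\cup H$. ■

Fix $O$ and $W$ as in Def. 2. To *cut* a node $v$ from a set $T\subseteq W$, remove $v$ and all nodes that no longer have a directed path to $O$ through the remaining nodes. The removed nodes other than $v$ are called *dropped*.

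We generate $B[W\cup O]$ in two stages. Let $W'$ be a copy of $W$, and let $B'$ be a random graph on $W'\cup O$ with edge probability $q$. Identify $W$ with $W'$ through an independent uniform bijection $\varphi$. The resulting graph has the correct law.

Start with $T=W$ and $U=W'$. While some node of $U$ has no path to $O$ in $B'[U\cup O]$, do the following:

1. Delete from $U$ the first such node $x$, in a fixed order, and reveal $v=\varphi^{-1}(x)$.
2. Cut $v$ from $T$.
3. For each dropped node in turn, reveal its image under $\varphi$ and delete that image from $U$.

After each round $\varphi(T)=U$. By induction, no node of the hull ever leaves $T$. At the end, every node of $T$ has both kinds of path, so $T$ is the hull.

The unrevealed part of $\varphi$ is always a uniform bijection. This gives the property on which both bounds rest:

**(U)** *Given $\mathcal D$, $B'$ and the past, the node $v$ in Step 1 is uniform on $T$, and each node deleted in Step 3 is uniform on the current $U$.*

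### 3.2 Survival of the Hull (Upper Bound)

We first bound $P(\text{ID})$ in terms of a free parameter $K$. The proof uses two component estimates, which are established in Lem. 2 below. That lemma also supplies the constant $n_\varepsilon$.

**Theorem 2 (Survival Bound)** *Let $\varepsilon>0$, let $\mathcal D$ have depth at most $h$, and suppose $\min(N,tN)\ge2n_\varepsilon$. For an integer $1\le K\le N/2$, put*
$$z=(1+\varepsilon)Nu^{N-1},\qquad \theta=\frac{hz\,(u^{-K}-1)}{K}.$$
*If $\theta<1$, then*
$$P(\text{ID})\le\frac{z}{1-\theta}\Big(\frac hK+\frac{2h+2}{N}\Big).\tag{2}$$ □

**Proof** Keep only the directed edges of a shortest-path tree into $Y$. This can only shrink the hull. Run the pruning process with $O=\{Y\}$ and $W=\mathrm{an}(Y)\setminus\{Y\}$. By Lem. 1(a), it suffices to bound the probability that $X$ leaves $T$.

*Exposure.* Let $C$ be the node set of the component of $Y$ in $B'[U\cup\{Y\}]$. The process depends on $B'$ only through the successive values of $C$, and we reveal nothing else about $B'$.

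Given the revealed information, $B'[C]$ is distributed as $G(|C|,q)$ conditioned on being connected. This holds at the start. It persists when a node of $C$ is deleted and the new component $C'$ is revealed. Indeed, the conditioning then consists of the connectedness of $B'[C']$ and an event determined by pairs not contained in $C'$.

*Splits.* A *split* is either the initial exposure of $C$, or the deletion of a node of $C$ in Step 3. Let $g$ be the size of $C$ before the split, with $g=N$ for the initial one. The split is *fatal* if afterwards $|C|\le g/2$. Otherwise, the nodes that it disconnects from $Y$, not counting the deleted node, are called *stranded*. They lie in components of size at most $g/2$.

Halt the process as soon as one of the following happens:

- a split is fatal;
- $|C|\le N-K$;
- $X$ leaves $T$.

If the process ends without halting, then $X$ is in the hull. Up to the time it halts or ends, let $Z$ count stranded nodes, $I$ count cuts, and $J$ count dropped nodes. Put $\Lambda=\min(K,Z+J)$.

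*The directed side.* Each node deleted in Step 1 was stranded, so $I\le Z$. A node of $T$ is removed by a cut exactly when $v$ is one of the at most $h$ nodes of $T$ on its path to $Y$. By (U), each cut therefore removes at most $h$ nodes in conditional expectation. Hence $\mathbb EJ\le(h-1)\mathbb EI$, and
$$\mathbb E\Lambda\le h\,\mathbb EZ.\tag{3}$$

*The bidirected side.* Give the initial split the weight $z$. Give a later split the weight $zq\,u^{-\ell-1}$, where $\ell=N-g$. Since $g>N/2$, Lem. 2 applies. It shows that the weight bounds the conditional expected number of nodes that the split leaves in components of size at most $g/2$. In particular, the weight bounds the expected number of stranded nodes. By symmetry among the remaining nodes, of which there are at least $N/2$, the split is fatal with probability at most $2/N$ times its weight.

The later splits occur at distinct values of $\ell$, all less than $K$. Each node outside $C$ was stranded or deleted at an earlier split, and the current deletion is also counted by $J$. Thus $\ell<Z+J$, and so $\ell<\Lambda$. The total weight is therefore at most
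$$z+z\sum_{\ell=0}^{\Lambda-1}q\,u^{-\ell-1}=z+z(u^{-\Lambda}-1)\le z+z\,\frac{u^{-K}-1}{K}\,\Lambda,$$
where the last step uses convexity. Let $\mu$ be the expected total weight. Then $\mathbb EZ\le\mu$, and Eq. 3 gives $\mu\le z+\theta\mu$. Hence $\mu\le z/(1-\theta)$.

*The three ways to halt.* A fatal split occurs with probability at most $2\mu/N$. If $|C|\le N-K$ is reached without one, then $\Lambda=K$, which has probability at most $h\mu/K$. Finally, $|T|\ge|C|>N/2$ before every cut, so each cut removes $X$ with probability at most $2h/N$. This contributes at most $2h\,\mathbb EI/N\le2h\mu/N$. The three bounds add up to Eq. 2. ■

Part (a) of the next lemma is the classical count of small components (Erdős and Rényi, 1959). We include its proof because we need uniformity in $q$.

**Lemma 2 (Small Components)** *For each $\varepsilon>0$ there is $n_\varepsilon$ such that the following holds whenever $\min(g,tg)\ge n_\varepsilon$. Call a component small if it has at most $g/2$ nodes.*

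*(a) The expected number of nodes in small components of $G(g,q)$ is at most $(1+\varepsilon)g\,u^{g-1}$.*

*(b) Condition $G(g,q)$ on being connected and delete a fixed node. The expected number of nodes in small components is then at most $(1+\varepsilon)gq\,u^{g-2}$.* □

**Proof** Let $\pi_k$ be the probability that $G(k,q)$ is connected. Counting spanning trees gives $\pi_k\le k^{k-2}q^{k-1}$. The expectation in (a) is at most
$$\sum_{k\le g/2}k\binom gk\pi_ku^{k(g-k)}\le g\,u^{g-1}\sum_{k\le g/2}\frac{k^{k-1}}{k!}\big(gq\,u^{g-1-k}\big)^{k-1}.$$

For (b), suppose that the graph is connected and that a given $k$-set becomes a component after the deletion. Then this set is connected, it has an edge to the deleted node, it has no other edge to the outside, and its complement is connected. These four events are independent, and their joint probability is at most $\pi_k\cdot kq\cdot u^{k(g-1-k)}\pi_{g-k}$.

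Attaching $k$ nodes to a connected graph on the others shows that $\pi_g\ge\pi_{g-k}(1-u^{g/2})^k$. The expectation in (b) is therefore at most
$$\frac{gq\,u^{g-2}}{1-u^{g/2}}\sum_{k\le g/2}\frac{k^k}{k!}\Big(\frac{gq\,u^{g-2-k}}{1-u^{g/2}}\Big)^{k-1}.$$

Now use $k^k/k!\le e^{k-1}$. For $g\ge8$, the $k$-th term of either final sum is at most $\delta^{k-1}$, where $\delta=tg\,e^{1-tg/4}/(1-e^{-tg/2})$. Both $\delta$ and $u^{g/2}$ tend to zero as $tg\to\infty$. ■

It remains to choose $K$.

**Corollary 3 (Upper Bound on the Gain)** *We have $\Gamma_0(h)\le(e+o(1))\,h\log h$, and $\Gamma_0(h)$ is finite for every $h$.* □

**Proof** Fix $\varepsilon\in(0,1/2)$. Put $c=t(N-1)$ and $\rho=P(\text{ID})/u^{N-1}$, so that $\rho\le e^c$.

By Lem. 1(a), identifiability forces $B[\mathrm{an}(Y)]$ to be disconnected. A union bound over bipartitions gives $\rho\le2^N$. When $\min(N,c)\ge n_\varepsilon$, Lem. 2(a) gives $\rho\le(1+\varepsilon)N$. Thus
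$$\rho\le\max\{e^{n_\varepsilon},(1+\varepsilon)N\}.\tag{4}$$

Let $h\to\infty$. If $N<h\log h$, or if $c\le c_0:=\log\big((1+2\varepsilon)e\,h\log h\big)$, these bounds already give $\rho\le(1+2\varepsilon)e\,h\log h$. Assume therefore that $N\ge h\log h$ and $c>c_0$.

*Case 1: $c\le(1+\varepsilon)\log h$.* Here $t\to0$. Take $K=\lceil1/t\rceil$, so that $u^{-K}\to e$ and $N/K=(1+o(1))c$. Since $ce^{-c}\le c_0e^{-c_0}$ and $c_0=(1+o(1))\log h$, for large $h$ we have
$$\theta=(1+\varepsilon+o(1))(e-1)\,hc\,e^{-c}\le\frac{1+\varepsilon+o(1)}{1+2\varepsilon}\cdot\frac{e-1}{e}\le1-\frac1e.$$
Thm. 2 gives $\rho\le((1+\varepsilon)^2+o(1))\,e\,h\log h$.

*Case 2: $c>(1+\varepsilon)\log h$.* Take $K=\lceil\varepsilon N/4\rceil$, which is at most $\varepsilon(N-1)/3$ for large $h$. Then $\theta\le(6/\varepsilon)\,h\,e^{-c(1-\varepsilon/3)}\to0$. Thm. 2 gives $\rho=O(h/\varepsilon)$.

Letting $\varepsilon\to0$ proves the bound. Finiteness for every $h$ follows because $\Gamma_0$ is nondecreasing. ■

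### 3.3 Collapse of the Hull (Lower Bound)

Now take $O=A\cup\{X\}$ and $W=R$, and put $m=|R|$. We compare two independent processes.

The *cutting chain* starts at $T_0=R$. It obtains $T_{i+1}$ by cutting a uniform node from $T_i$, until no node remains. Let
$$\Delta(i)=m-|T_i|-i$$
be the number of nodes dropped in the first $i$ cuts. Put $\Delta(i)=\infty$ if the chain ends in fewer than $i$ cuts. The function $\Delta$ is nondecreasing.

Independently, take a random graph on $[m]\cup O$ with edge probability $q$. Let $\iota(j)$ count the nodes of $[j]=\{1,\dots,j\}$ that have no neighbor in $[j]\cup O$.

**Theorem 4 (Collapse Bound)** *For every integer $0\le j_0\le m$,*
$$P(\text{ID})\ge u^{|A|+j_0}-P\big(\Delta(\iota(j))\le m-j\ \text{ for some }j\in(j_0,m]\big).\tag{5}$$
*This also holds if $\mathcal D$ is random and independent of $B$, with $A$ and $R$ fixed.* □

**Proof** We drive the pruning process by two sources of randomness, independent of each other and of $B'$. The nodes $v$ in Step 1 come from the cutting chain. For Step 3, we scan a uniformly ordered list of $W'$ and delete the next listed node that is still in $U$.

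All scanned nodes have been deleted, and the order of the unscanned nodes is uniform given the past. Each node chosen in Step 3 is therefore uniform on $U$. By (U), the process has the correct law. At the end we complete $\varphi$ uniformly.

Let $L_j$ be the last $j$ nodes of the list, and realize $\iota(j)$ in $B'[L_j\cup O]$. Suppose that the process ends after $I$ cuts, with $j$ nodes unscanned. Then $U\subseteq L_j$.

A node counted by $\iota(j)$ cannot belong to the final $U$. It was not scanned, so it was deleted in Step 1. Hence $I\ge\iota(j)$. Each dropped node used up a scanned node, so
$$\Delta(\iota(j))\le\Delta(I)\le m-j.$$

Outside the event in Eq. 5, it follows that $j\le j_0$ and $U\subseteq L_{j_0}$. With probability $u^{|A|+j_0}$, the node $X$ has no neighbor in $A\cup L_{j_0}$. Lem. 1(b) completes the proof. ■

We record two estimates for use with this theorem. For $j_1\le j_2$, let $\iota(j_1,j_2)$ count the nodes of $[j_1]$ with no neighbor in $[j_2]\cup O$. It is a lower bound for $\iota(j)$ throughout $j_1\le j\le j_2$. The defining events for two nodes share exactly one potential edge, so
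$$\nu:=\mathbb E\,\iota(j_1,j_2)=j_1u^{j_2+|O|-1},\qquad \operatorname{Var}\iota(j_1,j_2)\le\nu+\nu^2q/u.\tag{6}$$

Next, suppose that $\mathcal D$ contains $X\to M\to Y$ and $X\to Y$. The joint criterion then requires that $X$ lie in a small component of $B[\mathrm{an}(Y)]$, or that both $M$ and $Y$ do. By Lem. 2(a), a given node lies in a small component without being isolated with probability at most $\varepsilon u^{N-1}$. Hence, when $\min(N,tN)\ge n_\varepsilon$,
$$P(\text{Joint ID})\le(1+3\varepsilon)u^{N-1}+u^{2N-3}.\tag{7}$$

**Corollary 5 (Lower Bound on the Gain)** *We have $\Gamma_{\rm J}(h)\ge(e-o(1))\,h\log h$, and this is achieved by instances with $P(\text{ID})=1-o(1)$.* □

**Proof** Fix $\eta\in(0,1)$, let $h$ be large, and put $c=\log((h-3)\log h)+1-\eta$. We claim that
$$y+(h-3)\,y\,e^{-y}\ge c+\eta\qquad\text{for all }y\ge\eta.\tag{8}$$
For $y\ge\log h$, the left side is at least $y+(h-3)(\log h)e^{-y}$, whose minimum is $c+\eta$. For $\frac12\log h\le y\le\log h$, it is at least $(3/2-3/h)\log h$. For $\eta\le y\le\frac12\log h$, it is at least $(h-3)\eta/\sqrt h$. The last two quantities exceed $c+\eta$ for large $h$.

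*Construction.* Start with $X\to M\to Y$ and $X\to Y$, and add disjoint *brooms*. A broom is a directed path of $h-2$ nodes whose last node points to $X$, together with $b$ leaves pointing to its first node. The depth is $h$, we have $A=\{M,Y\}$, and $R$ consists of the brooms.

Put $\delta=\eta(1-e^{-\eta})/(2c)$. Choose $b$ so that at most a fraction $\delta/h$ of $R$ consists of non-leaves. Set $t=c/m$ and $j_0=\lceil\eta/t\rceil$. Now let the number of brooms tend to infinity, with $h,\eta,b$ fixed.

*The cutting chain.* While $|T_i|\ge\delta m$, leaves form at least a fraction $1-1/h$ of $T_i$. Each leaf is dropped by $h-2$ choices of the cut node. A cut thus drops at least $(h-2)(1-1/h)\ge h-3$ nodes in conditional expectation, and never more than $h+b$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$,
$$\Delta(i)\ge(h-3)i-o(m)\quad\text{for all }i\text{ with }|T_i|\ge\delta m.\tag{9}$$

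*Isolated nodes.* Apply Eq. 6 and Chebyshev's inequality on a slowly refining grid. With probability $1-o(1)$, for all $j\in(j_0,m]$ we get $\iota(j)\ge i(j)$, where $i(j)\le je^{-tj}$ is an integer and $i(j)=je^{-tj}-o(m)$ uniformly in $j$.

*Comparison.* Write $i=i(j)$ and $y=tj\ge\eta$. We show that $\Delta(i)>m-j$, which is immediate if $\Delta(i)=\infty$. If $|T_i|<\delta m$, then
$$\Delta(i)-(m-j)>j(1-e^{-y})-\delta m\ge\delta m>0.$$
Otherwise, Eqs. 8 and 9 give
$$\Delta(i)-(m-j)\ge\frac mc\big((h-3)ye^{-y}+y-c\big)-o(m)>0.$$

Thm. 4 now yields $P(\text{ID})\ge e^{-\eta}-o(1)$. Together with Eq. 7 for $\varepsilon=\eta$, this gives
$$\Gamma_{\rm J}(h)\ge\frac{e^{c-\eta}}{1+3\eta+e^{-c}}=\frac{e^{1-2\eta}(h-3)\log h}{1+3\eta+e^{-c}}.$$
Let $h\to\infty$ and then $\eta\to0$. ■

This completes the proof of Thm. 1. The same tools settle the case of unrestricted depth.

**Corollary 6 (Gain on $n$ Nodes)** *The supremum of $P(\text{ID})/P(\text{BD ID})$ over all instances with $n$ nodes and all $q$ is $(1+o(1))\,n$. The same holds with $P(\text{Joint ID})$ in the denominator.* □

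**Proof** The upper bound is Eq. 4. For the lower bound, replace the brooms by one directed path of $m=n-3$ nodes into $X$. Fix $\eta\in(0,1/3)$, and set $t=\log(m/\eta)/m$, $j_0=\lceil\sqrt m\rceil$ and $j_1=\lceil(1-\eta)m\rceil$.

Apply Eq. 6 to $\iota(j_0,\lfloor1/t\rfloor)$ and $\iota(\lfloor1/t\rfloor,j_1)$. With probability $1-o(1)$, we get $\iota(j)\ge m^{\eta/2}$ on $[j_0,j_1]$. The cutting chain of a path lasts $1+\frac12+\dots+\frac1m$ steps on average. So with probability $1-o(1)$, $\Delta(\iota(j))=\infty$ on this whole range.

By Bonferroni's inequality, $\iota(j_1,m)\ge1$ with probability at least $\eta-2\eta^2-o(1)$. Independently, $\Delta(1)>\eta m$ with probability $1-\eta-o(1)$. When both happen, $\Delta(\iota(j))>m-j$ on $[j_1,m]$.

Thm. 4 gives $P(\text{ID})\ge\eta(1-3\eta)-o(1)$, while Eq. 7 gives $P(\text{Joint ID})\le(1+o(1))\eta/m$. Let $n\to\infty$ and then $\eta\to0$. ■

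### 3.4 Locating the Gain

In both constructions, the deep part of the graph lies in $R$. This is unavoidable. Define the *exclusion depth* $h^*$ as the largest directed distance from a node of $R$ to $X$, with $h^*=0$ if $R$ is empty.

**Theorem 7 (Exclusion Depth)** *For every $(\mathcal D,X,Y)$ and every $q$,*
$$P(\text{Joint ID})\le\Gamma_0(1)\,u^{N-1},\tag{10}$$
$$P(\text{ID})\le\Gamma_0(1)\,u^{|A|}\min\big\{1,\ \Gamma_0(h^*+1)\,u^{|R|}\big\}.\tag{11}$$
*In particular, $P(\text{Joint ID})/P(\text{BD ID})=O(1)$ and $P(\text{ID})/P(\text{BD ID})=O\big((h^*+1)\log(h^*+2)\big)$, with absolute constants.* □

**Proof** Consider a star on $k$ nodes in which every other node points to $Y$. By Prop. 1, the effect is identifiable whenever $X$ and $Y$ lie in different components. The star has depth one. Hence two given nodes of $G(k,q)$ lie in different components with probability at most $\Gamma_0(1)u^{k-1}$.

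Return to $\mathcal D$ and fix a child $M\in A$ of $X$. Applying this bound to $X$ and $M$ in $B[\mathrm{an}(Y)]$ proves Eq. 10.

For Eq. 11, define two events:

- $E_1$: the nodes $X$ and $M$ lie in different components of $B[A\cup\{X\}]$;
- $E_2$: the effect of $X$ on $M$ is identifiable in $\mathcal G[R\cup\{X,M\}]$.

Both are necessary for identifiability. If $E_1$ fails, the node set $F$ of a path from $X$ to $M$ gives the hedge $(F\setminus\{X\},F)$. If $E_2$ fails, the corresponding hedge has $S=\{M\}\subseteq A$, so it is also a hedge for the original query.

We have $P(E_1)\le\Gamma_0(1)u^{|A|}$. The DAG in $E_2$ has depth $h^*+1$, so $P(E_2)\le u\min\{1,\Gamma_0(h^*+1)u^{|R|}\}$. The only potential edge on which both events depend is $X\leftrightarrow M$, and both require its absence. Therefore $P(E_1\cap E_2)=P(E_1)P(E_2)/u$. ■

## 4. Erdős–Rényi Models

We now sample the directed part as Plečko et al. (2025) do. The nodes are $1,\dots,n$, and each edge $i\to j$ with $i<j$ is present independently with probability $p=1-r$. Instead of a uniformly placed treatment, we take $X=n-1$ and $Y=n$. This describes a study in which every covariate is measured before treatment.

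The effect is trivially identifiable unless $X\to Y$ is present, and **all probabilities in this section are conditional on that edge**. The ratio $P(\text{BD ID})/P(\text{ID})$ is then the zero-ID-adjusted coverage of Plečko et al. (2025, Def. 13). There are no mediators, so front-door adjustment is unavailable. Nevertheless, the coverage can be arbitrarily small.

**Theorem 8 (Worst-case Coverage with Pre-treatment Covariates)** *There are constants $\alpha_1,\alpha_2>0$ such that, for all large $n$,*
$$\frac{\alpha_1}{\sqrt{\log n\,\log\log n}}\ \le\ \inf_{p,q\in(0,1)}\frac{P(\text{BD ID})}{P(\text{ID})}\ \le\ \inf_{p,q\in(0,1)}\frac{P(\text{Joint ID})}{P(\text{ID})}\ \le\ \frac{\alpha_2\log\log n}{\sqrt{\log n}}.$$ □

The proof needs three facts about the directed part. Formula (a) below refines, for our conditioned model, the known law of the number of ancestors (Simon et al., 1993). Part (b) is a standard calculation for random recursive trees.

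**Lemma 3 (Directed Structure)**

*(a) We have $P(|A|=a+1,\,|R|=m)=r^mw_{a+m}$, where*
$$w_k=r^{2(n-2-k)}\prod_{i=0}^{k-1}\big(1-r^{n-2-i}\big).$$

*(b) We have $\mathbb E[2^{h^*}\mid A,R]\le n^2$.*

*(c) Condition on $A$, $R$ and the history of the cutting chain, and suppose that $g\ge1$ nodes remain. The number $\xi$ of nodes removed by the next cut satisfies*
$$\mathbb E\,\frac{1-r^\xi}{p}=\frac1g\sum_{j=1}^g\frac{1-r^{g+1}}{1-r^{j+1}}.$$ □

**Proof** Expose outgoing edges from the last node to the first. A covariate joins $A$ if it has a child in $A$. Failing that, it joins $R$ if it has a child in $R\cup\{X\}$. With $k=a+m$, the probabilities in (a) therefore satisfy
$$f_{n+1}(a,m)=r^{k+2}f_n(a,m)+(1-r^a)f_n(a-1,m)+r^{a+1}(1-r^m)f_n(a,m-1).$$
Substituting the claimed formula gives $r^m\big(r^{k+2}w_k+(1-r^k)w_{k-1}\big)$, which equals the formula for $n+1$. The case $n=2$ is immediate.

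Given $A$ and $R$, the nodes of $R$ choose their children in $R\cup\{X\}$ independently. Each takes a $p$-random subset of the later nodes, conditioned to be nonempty.

This description remains valid along the cutting chain, with $T_i$ in place of $R$. Indeed, cutting $v$ from $T$ leaves $T'$ exactly when each node of $T'$ has a child in $T'\cup\{X\}$ and no other node of $T\setminus\{v\}$ does. These conditions concern the nodes separately. For a node of $T'$, the new condition implies the old one.

For (b), let each node of $R$ select one of its children in $R\cup\{X\}$ uniformly. By symmetry, the selected child is uniform among the later nodes of that set. In the resulting tree, let $d_j$ be the distance to $X$ of the node that has $j$ later nodes. Then $d_0=0$ and $\mathbb E2^{d_j}=\frac2j\sum_{i<j}\mathbb E2^{d_i}$, so $\mathbb E2^{d_j}=j+1$. Summing over $j$ proves (b).

For (c), suppose that the cut node has $j$ later nodes in $T\cup\{X\}$, and expose the earlier nodes one at a time. If $d$ of the $s$ nodes seen so far are removed, the next is removed with probability $r^{s-d}(1-r^d)/(1-r^s)$. In that case $1-r^d$ increases by $pr^d$. It follows that $(1-r^d)/(1-r^s)$ is a martingale. It runs from $(d,s)=(1,j+1)$ to $(\xi,g+1)$. Averaging over $j$ gives (c). ■

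**Proof [Thm. 8]** The middle inequality follows from Eq. 1.

*Lower bound.* By Lem. 3(b), $P(h^*>2\log_2n+i\mid A,R)\le2^{-i}$. Cor. 3 then gives $\mathbb E[\Gamma_0(h^*+1)\mid A,R]\le L$, where $L=O(\log n\log\log n)$. Put
$$\Phi(m)=r^m\sum_{k\ge m}w_ku^{k+1}.$$
Eqs. 1 and 11, together with Lem. 3(a), yield
$$P(\text{BD ID})\ge\sum_m\Phi(m),\qquad P(\text{ID})\le\Gamma_0(1)\sum_m\Phi(m)\min\{u^{-m},L\}.$$

Dropping a term of the sum shows that $\Phi(m+1)\le r\,\Phi(m)$. Since $w_{k+1}\le r^{-2}w_k$, we also have $\Phi(m+1)\le(u/r)\Phi(m)$. The geometric mean of these bounds is
$$\Phi(m+1)\le\sqrt u\;\Phi(m).$$
If $m$ is drawn with probability proportional to $\Phi(m)$, then $m\ge j$ has probability at most $u^{j/2}$. So $u^{-m}\ge x$ has probability at most $x^{-1/2}$. The mean of $\min\{u^{-m},L\}$ is therefore at most $\int_0^Lx^{-1/2}dx=2\sqrt L$. We conclude that
$$P(\text{ID})\le2\Gamma_0(1)\sqrt L\;P(\text{BD ID}).$$

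*Upper bound: choice of parameters.* The two bounds on $\Phi(m+1)$ agree when $u=r^2$, so we take $r=e^{-t/2}$. Let $c=\log\log n-\gamma$, where $\gamma$ is a large constant fixed below. Choose $t$ to solve
$$r^{n-2}=p\,e^{-(c+1)/2}.$$
A solution exists by continuity, and it satisfies $p\sim t/2\sim(\log n)/n$. With $k_0=(c+1)/t$, Lem. 3(a) gives
$$w_ku^k=p^2e^{-c-1}\,\Pi_k,\qquad \Pi_k=\prod_{i=0}^{k-1}\big(1-p\,r^{k_0-i}\big).$$

For $k\le k_0$, the subtracted terms are each at most $1/2$ and sum to at most $1$. Hence $\Pi_k\ge e^{-2}$ in this range. The factors with $i\ge k_0$ are at most $1-p$, so $\sum_k\Pi_k=O(c/t)$. By Eq. 10,
$$P(\text{Joint ID})\le\frac{\Gamma_0(1)}p\sum_kw_ku^k=O(c\,e^{-c}).\tag{12}$$

Put $\sigma=\lfloor1/t\rfloor$. Let $E$ be the event that $|A|<\sigma$ and $(c-1)/t\le|R|\le c/t$. It comprises $(1+o(1))t^{-2}$ pairs $(a,m)$, all with $a+m\le k_0$. Each pair has probability at least $r^{-m}p^2e^{-c-3}$. Therefore
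$$P(E)=\Omega(e^{-c/2}).\tag{13}$$

*Upper bound: collapse on $E$.* Fix $A$ and $R$ for which $E$ holds. We apply Thm. 4 with $j_0=2\sigma$, noting that $u^{|A|+j_0}\ge e^{-3}$. For large $n$ we have $m\le(c+1)\sigma$. Every $j\in(j_0,m]$ thus lies in a block $(k\sigma,(k+1)\sigma]$ with $2\le k\le c+1$, and we consider only the blocks that meet $(j_0,m]$.

The variable $\iota(k\sigma,\min\{(k+1)\sigma,m\})$ has mean at least $k\sigma e^{-k-2}=n^{1-o(1)}$. By Eq. 6 and a union bound, with probability $1-o(1)$ we have
$$\iota(j)\ge i_k:=k\sigma e^{-k-3}$$
throughout block $k$, for every $k$. Note that $i_k\le\sigma$.

Let $\tau_k$ be the first time at which $|T_i|\le(k-1)\sigma$. Before that time, $\sigma<|T_i|\le c/t$. Using $1-r^{j+1}\le p(j+1)$ and $p\le t/2$ in Lem. 3(c), each of these cuts satisfies
$$\mathbb E\,\frac{1-r^\xi}p\ge\frac{(1-e^{-1/2})(\log\sigma-1)}{c/2}\ge\frac{\log n}{2c}.$$
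On the other hand, $(1-r^\xi)/p\le\min\{\xi,1/p\}$. The sum of these quantities over the first $\tau_k$ cuts is thus at most
$$m-(k-1)\sigma+1/p\le(c-k+5)\sigma.$$
Hence $\mathbb E\tau_k\le2c\sigma(c-k+5)/\log n$. Since $c/k\le c-k+5$ and $\log n=e^{c+\gamma}$, Markov's inequality gives
$$\sum_kP(\tau_k>i_k)\le2e^{3-\gamma}\sum_{k\le c+1}(c-k+5)^2e^{-(c-k)}=O(e^{-\gamma}).$$

If $\tau_k\le i_k\le\iota(j)$ for $j$ in block $k$, then
$$\Delta(\iota(j))\ge\Delta(\tau_k)\ge m-(k-1)\sigma-\sigma>m-j.$$
Thm. 4 therefore gives $P(\text{ID}\mid A,R)\ge e^{-3}-O(e^{-\gamma})-o(1)$. This is at least $e^{-4}$ once $\gamma$ and $n$ are large enough.

By Eq. 13, $P(\text{ID})=\Omega(e^{-c/2})$. Together with Eq. 12, this bounds the coverage by $O(c\,e^{-c/2})=O(\log\log n/\sqrt{\log n})$. ■

## 5. Discussion & Conclusion

**On Back-door Coverage.** Under independent confounding, a constant share for the back-door criterion does not depend on how the directed graph was sampled. It holds for every graph of bounded exclusion depth, at every size and every confounding density. This condition can be checked from the directed edges alone.

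**On the Front-door and the Napkin.** The case for going beyond adjustment is usually made with the front-door diagram. By Thm. 7, the joint criterion, which covers that diagram, improves on adjustment by at most a constant factor. Every unbounded gain comes from diagrams that fail the joint criterion, as the napkin does. These are the cases that made up less than 1% of identifiable effects in the simulations of Plečko et al. (2025). They exploit variables that affect the outcome only through the treatment, which is the exclusion restriction familiar from instrumental variables. In the graphs of Cor. 5, such variables make the effect identifiable with probability close to one, while both simpler criteria almost always fail.

**On the Scope of the Results.** Our findings do not conflict with those simulations, which used at most 50 nodes and a randomly placed treatment. Thm. 8 fixes the position of the treatment, conditions on a causal path, and tunes $p$ and $q$. Its coverage also decays very slowly. We have determined the exponent $1/2$, but the two bounds differ by a factor of $(\log\log n)^{3/2}$. The values of the gains at small depths also remain open.
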